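# Optimal Aggregation and Exact Minimax Calibration of Black-Box Estimators from One Gaussian Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $M$ estimators of the mean $\theta$ of $X\sim N(\theta,I_n)$ when they are arbitrary functions of the same observation and can only be evaluated. Optimal oracle inequalities are known for fixed vectors, projections and affine maps. For general estimators, such as trained denoisers, existing guarantees need regularity or compare against a weaker benchmark.

We show that, with no assumption on the estimators or on $\theta$, the optimal excess risk over the best estimator is $\Theta(\min\{n,\sqrt n\log M\})$. We attain it with NPA (noise-path aggregation), which calls each estimator at most $\lceil\sqrt n/\log M\rceil$ times. The lower bound holds even with full knowledge of the estimators and unlimited computation. A single query point, as in classical sample cloning, gives only $\Theta(n^{3/4})$ for two estimators.

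NPA can also protect a baseline. With $\lceil\sqrt n\rceil$ calls, it turns any denoiser into an estimator that strictly dominates $X$ at every $\theta$, at an extra risk of $O(\sqrt n\log(n+\|\theta\|^2))$. This price is optimal for large signals.

## 1 Introduction

Denoising, fixed-design regression and empirical Bayes inference all ask for the mean of a noisy high-dimensional vector. Several methods are usually available, and the best one depends on the unknown signal. The goal of *aggregation* is to do nearly as well as the best of them on every signal.

The difficulty is that there is only one observation. The candidates are computed from it, and no independent copy is left to evaluate them. If the $M$ candidates are fixed vectors, the price of aggregation is of order $\log M$ [21, 26]. The same price is achievable for projections [19] and for affine maps of bounded norm [3, 8], because their dependence on the noise can be corrected explicitly.

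Modern estimators have no such structure. A neural denoiser, a tree ensemble or a pipeline with internal model selection is available only as a program, and it may be discontinuous. Stein's unbiased risk estimate [24] needs weak differentiability, and its guarantees for selection depend on Lipschitz constants [4]. Methods that allow arbitrary candidates either charge for approximating them by linear spaces [2] or compare with their risk at a higher noise level [21]. To our knowledge, the optimal price of aggregating arbitrary estimators has remained unknown, as has the possibility of attaining it efficiently.

Robustness raises a second question. A trained denoiser can be much worse than the raw observation on unfamiliar signals. The James–Stein estimator [15] is never worse, but it cannot use what the denoiser has learned. Combining a worst-case guarantee with prior knowledge is a problem that goes back to Hodges and Lehmann [14]. Classical solutions verify a differential inequality on all of $\mathbb R^n$, which finitely many calls to a program cannot do.

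In this paper, we answer both questions with one algorithm. NPA adds noise to the observation in many small steps and then walks back along the resulting path, running an online learner over the candidates. Our analysis imagines one more step, to an observation slightly *less* noisy than the real one. That step would give unbiased feedback on the actual output. Because the two noise levels are nearly indistinguishable, the learner can make little progress in it, so the output must already be good.

We prove that NPA has excess risk $O(\sqrt n\log M)$ and that no procedure can improve on the order $\min\{n,\sqrt n\log M\}$. A second configuration matches every candidate up to $\tilde O(\sqrt n)$ while exceeding the risk of a chosen baseline by at most $(n+\|\theta\|^2)^{-3}$. With the James–Stein baseline, the result is exactly minimax in every dimension $n\ge3$. These guarantees hold for the finite randomized procedure that is actually run.

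## 2 Problem Formulation

We observe $X=\theta+Z$, where $\theta\in\mathbb R^n$ is unknown and $Z\sim N(0,I_n)$. The risk of an estimator $\hat\theta$ is
$$R(\theta,\hat\theta)=\mathbb E\|\hat\theta-\theta\|^2,$$
where the expectation includes any internal randomness. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Assumptions.** The candidates $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$ are Borel maps. Nothing else is assumed about them. A *black-box* procedure accesses them only through calls, each returning $f_j(x)$ at a chosen point $x$.

**Performance metrics.** We measure performance against the best candidate and against the raw observation.

**Definition 1 (Regret).** The regret of $\hat\theta$ at $\theta$ is $R(\theta,\hat\theta)-\min_jR(\theta,f_j)$. The worst-case regret of a procedure is the supremum over $\theta$ and $f_1,\dots,f_M$.

**Definition 2 (Minimaxity).** An estimator is minimax if $R(\theta,\hat\theta)\le n$ for all $\theta\in\mathbb R^n$.

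The estimator $X$ is minimax and has regret at most $n$.

## 3 A Simple Aggregator Based on Cloning

We first examine the standard way of creating validation data and show that it cannot be optimal.

### 3.1 Cloning the Observation

Let $W\sim N(0,I_n)$ be independent of $X$. Then $U=X+\sqrt t\,W$ and $Y=X-W/\sqrt t$ are independent, and both have mean $\theta$ [21, 22]. One can evaluate the candidates at $U$ and aggregate the answers, as fixed vectors, using $Y$.

### 3.2 Limitations

A small $t$ makes $Y$ very noisy. A large $t$ runs the candidates at the wrong noise level, where they may be useless. The next lemma shows that no choice of query point avoids this conflict.

**Lemma 3.1.** *Let $M=2$. Suppose a black-box procedure chooses one point $U$, as any randomized function of $X$, and calls both candidates only at $U$. For all sufficiently large $n$, its worst-case regret is at least $cn^{3/4}$. If always $U=X$, its worst-case regret is at least $n$.*

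The proof is in Appendix A.

## 4 NPA: Aggregation Along a Noise Path

### 4.1 Overview of NPA

Throughout, we set
$$\tau=\frac1{32n},\qquad \eta=\frac\tau4=\frac1{128n}.$$
NPA takes a call budget $k$, a period $m$, initial weights $\pi(x)$, and a *forgetting rule* $\Phi(w,x)$ that maps probability vectors to probability vectors.

**Algorithm 1: Noise-Path Aggregation (NPA)**

1. Draw $N$ uniformly from $\{0,\dots,km-1\}$. Draw independent $W_1,\dots,W_N\sim N(0,I_n)$.
2. Set $U_0=X$ and $U_i=U_{i-1}+\sqrt\tau\,W_i$. Initialize $w=\pi(U_N)$.
3. For $i=N,N-1,\dots,0$:
   - If $m$ divides $N-i$, call each candidate at $U_i$.
   - Let the prediction $p_j$ be the projection of the latest answer of $f_j$ onto the ball $B(U_i,2\sqrt n)$.
   - If $i\ge1$, set $Y=U_i+(U_{i-1}-U_i)/\tau$ and update
$$\tilde w_j\propto w_je^{-\eta\|Y-p_j\|^2},\qquad w=\Phi(\tilde w,U_{i-1}).$$
4. Output $\hat\theta=\sum_jw_jp_j$.

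Each candidate is called at most $k$ times. The query points do not depend on the answers, so all calls can run in parallel. The remaining work is $O(kmMn)$ operations.

### 4.2 The Fictitious Step

The feedback $Y$ in the actual updates is biased, and the final predictions receive no feedback at all. Neither fact enters our analysis. We only study an imagined update from $X$ to an observation with variance $1-\tau$. The likelihood ratio between the two noise levels is
$$\Lambda=\frac{dN(\theta,(1-\tau)I)}{dN(\theta,I)}(X)=(1-\tau)^{-n/2}\exp\Big(-\frac{\tau\|Z\|^2}{2(1-\tau)}\Big).$$
A Gaussian integral gives
$$\mathbb E(\Lambda-1)^2=(1-\tau^2)^{-n/2}-1\le(1-n\tau^2)^{-1/2}-1\le n\tau^2.\tag{1}$$

Let $\mathcal G=\{\|Z\|^2\le4n\}$ and $e_n=\mathbb E[\|Z\|^2\mathbf 1_{\mathcal G^c}]$. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le e^{-n/2}$ and
$$\mathbb E[\|Z\|^2\mathbf 1\{\|Z\|^2\ge z\}]=n\,\mathbb P(\chi^2_{n+2}\ge z)\le n2^{n/2+1}e^{-z/4}.\tag{2}$$
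In particular, $e_n\le2ne^{-n/2}\le3/2$.

**Lemma 4.1.** *Run NPA with any predictions that lie in $B(U_i,2\sqrt n)$ and depend only on the list of points visited so far. Suppose all coordinates of $\pi$ and $\Phi$ are bounded away from zero. Fix $\theta$ and $j$, and let $B_j(X)\ge0$ satisfy*
$$\log\frac1{\Phi(w,X)_j}-\Lambda\log\frac1{w_j}\le B_j(X)\tag{3}$$
*for every positive probability vector $w$. Then the final prediction $p_j$ satisfies*
$$R(\theta,\hat\theta)\le\mathbb E\|p_j-\theta\|^2+128n\left(\frac{\mathbb E\log(1/\pi_j(X))}{km}+\mathbb EB_j(X)\right)+8e_n.$$

**Lemma 4.2.** *The final predictions of Algorithm 1 satisfy*
$$\mathbb E\|p_j-\theta\|^2\le R(\theta,f_j)+(m-1)\sqrt n+4e_n.$$

Both lemmas are proved in Appendix B. Condition (3) does not involve the candidates, which is why they can be arbitrary. It also explains the need for forgetting: if $\Phi$ is the identity, the left side of (3) is unbounded whenever $\Lambda<1$.

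### 4.3 Forgetting Rules

**Symmetric configuration.** Let $L=\log M$ and $A=100\sqrt n\,L$. Define
$$h(y)=\min_{0\le z\le1}\{(1-z)y+Az^2\}=\begin{cases}y-y^2/(4A),&0\le y\le2A,\\ A,&y>2A.\end{cases}$$
We use
$$\pi_j=\frac1M,\qquad \Phi(w)_j\propto e^{-h(\log(1/w_j))},\qquad m=\Big\lceil\sqrt{128\sqrt n\,L/k}\,\Big\rceil.$$
This rule forgives a large deficit in log-weight quadratically fast. It avoids the factor $\log n$ that a fixed floor on the weights would introduce.

**Protected configuration.** We add a baseline $f_0$ with $\|f_0(x)-x\|\le2\sqrt n$ for all $x$. It is evaluated at every visited point, so $p_0=f_0(U_i)$. Define
$$u(x)=\min\{n/2,\ 8\log(9n+9\|x\|^2)\},\qquad\beta(x)=\tfrac1{15}\sqrt{u(x)/n}.$$
We use fixed share [13] toward weights that strongly favor the baseline:
$$\pi_0(x)=1-e^{-u(x)},\qquad\pi_j(x)=\frac{e^{-u(x)}}M\ \ (j\ge1),\qquad\Phi(w,x)=(1-\beta(x))w+\beta(x)\pi(x).$$
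The period is $m=\lceil n^{1/4}/\sqrt k\rceil$. Call $x$ *muted* if $u(x)=n/2$. At a muted point, every prediction is replaced by $p_0$.

## 5 Performance Analysis

### 5.1 Regret

**Theorem 5.1.** *Let $n,k\ge1$ and $M\ge2$. For all candidates and all $\theta\in\mathbb R^n$, symmetric NPA satisfies*
$$R(\theta,\hat\theta)\le\min_jR(\theta,f_j)+27\sqrt n\log M+23\,n^{3/4}\sqrt{\frac{\log M}k}+18.$$
*In particular, $k=\lceil\sqrt n/\log M\rceil$ gives regret at most $50\sqrt n\log M+18$.*

The proof is in Appendix C. The leading constant is one, and the benchmark is the risk of the original candidates at the original noise level. For $k=1$, all candidates are called at a single point, and the bound matches Lemma 3.1 when $M=2$.

### 5.2 Robustness

**Theorem 5.2.** *Let $n\ge3$ and $k,M\ge1$. For all candidates and all $\theta\in\mathbb R^n$, writing $b=n+\|\theta\|^2$, protected NPA satisfies both*
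$$R(\theta,\hat\theta)\le R(\theta,f_0)+b^{-3}\tag{4}$$
*and*
$$R(\theta,\hat\theta)\le\min_{j\ge1}R(\theta,f_j)+C\Big(\sqrt n+\frac{n^{3/4}}{\sqrt k}\Big)\log(Mb).\tag{5}$$

The proof is in Appendix D. The slack in (4) is smaller than the gain from the Stein effect at every $\theta$, which yields exact minimaxity.

**Corollary 5.3.** *With $f_0(x)=(1-(n-2)/\|x\|^2)_+\,x$, protected NPA satisfies (5), and $R(\theta,\hat\theta)<n$ for every $\theta\in\mathbb R^n$.*

*Proof.* We have $\|f_0(x)-x\|\le\sqrt{n-2}$. The positive-part rule dominates the James–Stein estimator [1], whose risk is $n-(n-2)^2\,\mathbb E\|X\|^{-2}$ [15]. By Jensen's inequality, $R(\theta,f_0)\le n-(n-2)^2/b$. Now apply (4). ∎

Thus a single call makes any denoiser minimax at a price of $O(n^{3/4}\log b)$. With $\lceil\sqrt n\rceil$ calls, the price falls to $O(\sqrt n\log b)$.

### 5.3 Lower Bounds

**Theorem 5.4.**

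*(a) For all $n\ge1$ and $M\ge2$, there are $M$ candidates such that every estimator has regret at least $c\min\{n,\sqrt n\log M\}$ at some $\theta$.*

*(b) For all sufficiently large $n$ and all $r\ge n^2$, there is a candidate $f$ such that every minimax estimator satisfies*
$$\sup_{\|\theta\|\le r}\,[R(\theta,\hat\theta)-R(\theta,f)]\ge c\min\{n,\sqrt n\log r\}.$$

The proof is in Appendix E. Here the estimator is chosen after the candidates, so it may depend on them in any way. Together with Theorem 5.1 and the estimator $X$, part (a) shows that the optimal worst-case regret is
$$\Theta(\min\{n,\sqrt n\log M\}).$$
Full knowledge of the candidates is therefore worth at most a constant factor over $O(\sqrt n)$ calls to each. Part (b) gives the same conclusion for Corollary 5.3 on balls of radius at least $n^2$. We do not claim that (5) is optimal on smaller balls.

## 6 Case Study: Nonparametric Empirical Bayes

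Let $R^*(\theta)$ be the least risk at $\theta$ among rules that apply one scalar function to every coordinate. Let $f$ be the empirical Bayes rule that plugs in the nonparametric maximum likelihood estimate of the prior. Jiang and Zhang [16, Theorem 1] prove that $R(\theta,f)\le(1+o(1))R^*(\theta)$ when $\|\theta\|_\infty=O(\sqrt{\log n})$ and $R^*(\theta)/\log^5n\to\infty$. Their theorem does not give a risk bound of $n$ on all of $\mathbb R^n$.

Apply Corollary 5.3 with $k=\lceil\sqrt n\rceil$, which reruns the existing solver at most $k$ times. The resulting estimator strictly dominates $X$ everywhere. Under the conditions above, it also satisfies
$$R(\theta,\hat\theta)\le(1+o(1))R^*(\theta)+O(\sqrt n\log n).$$
It therefore keeps ratio optimality whenever $R^*(\theta)\gg\sqrt n\log n$. Polynomially many further candidates, such as trained networks or a grid of tuning parameters, can be added without changing the order of the remainder.

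## 7 Related Works

Optimal aggregation of fixed functions is developed in [21, 26]. A recent study of a fixed black-box predictor in random-design regression is [28]. For estimators computed from the same data, sharp inequalities cover projections [19] and affine maps [3, 8]. The optimism of selection by Stein's risk estimate is studied in [25], and Lipschitz estimators are treated in [4]. Baraud, Giraud and Huet [2] allow arbitrary estimators and unknown variance, with a leading constant larger than one and a term for approximation by linear spaces. Theorem 5.4 shows that the $\log M$ remainder of the affine theory cannot extend to general estimators.

Several ingredients of NPA are classical. Gaussian cloning appears in [21] and underlies the coupled bootstrap [22]. The one-step inequality in Appendix B follows the analysis of mirror averaging [17]. Fixed share is from [13], and unequal regret guarantees for a favored benchmark are studied in [10]. Revealing a signal through decreasing Gaussian noise is the viewpoint of stochastic localization [9] and of mismatched estimation [27], where excess error is controlled after integration over noise levels. Lemma 4.1 instead controls it at one prescribed level.

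Minimax estimators that use prior information have been constructed for conjugate priors [5], for spherical priors [11], and for multiple shrinkage targets [6]. These constructions exploit the analytic form of the estimator, whereas Corollary 5.3 needs only its values. Our lower bound combines the soft-covering method [12] with the abrupt change in estimation error of random codes near capacity [20].

## 8 Conclusion

We determined the optimal regret for aggregating arbitrary estimators of a Gaussian mean and attained it with $O(\sqrt n)$ parallel calls to each. The same algorithm makes any denoiser exactly minimax. The analysis uses Gaussian noise of known variance, and its constants make the regret bounds informative only in high dimension. For two candidates, the optimal regret is now known for one query point and for order $\sqrt n$ query points. The intermediate tradeoff remains open.

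# Appendix

## A Proof of Lemma 3.1

We draw $\theta\sim N(0,\rho I)$, build the candidates from $\theta$ and auxiliary randomness, and bound the average regret. Write $V=U-X$. In both constructions below, $f_j(U)-X$ depends only on $Z$, $V$ and the auxiliary variables. Estimating $\theta$ is equivalent to estimating $Z$.

**Reduction to independent $V$ and $Z$.** The mutual information between $X$ and $Z$ is $\frac n2\log(1+1/\rho)$. By Pinsker's inequality, their joint law is within total variation $o(1)$ of the product law as $\rho\to\infty$.

If an estimate of $Z$ has loss $\ell$, its projection onto $B(0,D)$ has loss at most $\min\{\ell,4D^2\}+4\|Z\|^2\mathbf 1\{\|Z\|>D\}$. Take $D$ and then $\rho$ large. The true average risk is then at least the Bayes risk under the product law, up to an arbitrarily small error. We work under the product law and condition on $X$ and the procedure's randomness. Thus $V$ is fixed and $Z\sim N(0,I)$.

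**Distant queries.** Let $f_1(x)=f_2(x)$ equal $\theta$ if $\|x-\theta\|^2\le n$, and $x$ otherwise. Put $E_V=\{\|Z+V\|^2>n\}$. The candidates have risk $\mathbb E[\|Z\|^2\mathbf 1_{E_0}]$.

On $E_V$, the answer reveals only that $E_V$ occurred. The Bayes risk is therefore at least
$$\mathbb E[\|Z\|^2\mathbf 1_{E_V}]-\mathbb P(E_V)\,\|\mathbb E[Z\mid E_V]\|^2.$$
The conditional mean is parallel to $V$, so the subtracted term is at most $1$. Since $\mathbb E|\|Z\|^2-n|\le\sqrt{2n}$, the regret is at least
$$n\,(\mathbb P(E_V)-\mathbb P(E_0))-3\sqrt n.$$

Now $\|Z+V\|^2\sim\chi^2_{n+2J}$ with $J\sim\mathrm{Poisson}(\|V\|^2/2)$. Moreover,
$$\mathbb P(\chi^2_{d+2}>n)-\mathbb P(\chi^2_d>n)=\frac{e^{-n/2}(n/2)^{d/2}}{\Gamma(d/2+1)}>0.$$
By Stirling's formula, this is at least $c/\sqrt n$ for $n\le d\le n+2\sqrt n$. Hence $\mathbb P(E_V)-\mathbb P(E_0)\ge c\,\mathbb E\min\{J,\sqrt n\}/\sqrt n$, and the regret is at least
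$$cn^{3/4}\,\mathbf 1\{\|V\|^2\ge n^{1/4}\}-3\sqrt n.$$

**Nearby queries.** Let $a=n^{-1/4}$. Draw $\xi\sim N(0,I)$ and a uniform sign $\sigma$, and set
$$g(x)=-a(x-\theta)+\sqrt{a(1-a)}\,\xi,\qquad f_{1}(x)=x+\sigma g(x),\qquad f_2(x)=x-\sigma g(x).$$
One candidate is $x+g(x)$, whose risk averaged over $\xi$ is $n(1-a)$.

The procedure observes $G=\sigma(H-aV)$, where $H=-aZ+\sqrt{a(1-a)}\,\xi\sim N(0,aI)$. The vector $Z+H$ is independent of $(H,\sigma)$ and has mean square $n(1-a)$. So the regret is at least the Bayes risk of estimating $H=\sigma G+aV$ from $G$.

Since $\mathbb E[\sigma\mid G]=-\tanh\langle G,V\rangle$, that Bayes risk equals
$$\mathbb E[\|G\|^2\operatorname{sech}^2\langle G,V\rangle]\ge a(n-1)\,\mathbb E\operatorname{sech}^2\langle G,V\rangle.$$
The inequality keeps only the components of $G$ orthogonal to $V$. Up to sign, $\langle G,V\rangle$ is Gaussian with mean and variance $a\|V\|^2$. The regret is therefore at least $cn^{3/4}\mathbf 1\{\|V\|^2<n^{1/4}\}$.

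The law of $V$ is the same in both constructions, and one of the two indicators has probability at least $1/2$. This proves the first claim. If $V=0$, the second construction with $a=1$ gives regret at least $\mathbb E\|G\|^2=n$. ∎

## B Proofs of Lemmas 4.1 and 4.2

### Proof of Lemma 4.1

Write $\Psi(w)=\log(1/w_j)$. Let $\mathbb E_N$ refer to a run of horizon $N$ on $X\sim N(\theta,I)$. Let $\mathbb E'_N$ refer to the same program run on $X'\sim N(\theta,(1-\tau)I)$. Inside these expectations, $w$ denotes the final weights and $\tilde w$ the weights just before the last application of $\Phi$.

**Shifting the path.** Consider a run of horizon $N+1$ on $X'$. Since $U_1\sim N(\theta,I)$, the list $(U_{N+1},\dots,U_1)$ has the law of the full list in a run of horizon $N$ on $X$. The state depends only on the visited list. So the weights $w$ and predictions $p_l$ held at $U_1$ have the law of the final ones in that run. We identify $U_1$ with $X$.

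The remaining update uses
$$Y=X'-\frac{1-\tau}{\sqrt\tau}W_1.$$
This vector is jointly Gaussian and uncorrelated with $U_1=X'+\sqrt\tau W_1$. It is therefore independent of $(U_{N+1},\dots,U_1)$, and $Y\sim N(\theta,\frac{1-\tau}\tau I)$.

**One update.** Condition on $(U_{N+1},\dots,U_1)$. Put $\bar p=\sum_lw_lp_l$, $d_l=p_l-\bar p$ and $a=\theta-\bar p$. Then
$$\log\frac{\tilde w_j}{w_j}=\eta\big(\|Y-\bar p\|^2-\|Y-p_j\|^2\big)-\log\sum_lw_le^{-\eta\|d_l\|^2+2\eta\langle d_l,Y-\bar p\rangle}.$$
Apply Jensen's inequality and the Gaussian moment generating function, using $2\eta^2/\tau=\eta/2$. This gives
$$\mathbb E_Y\log\frac{\tilde w_j}{w_j}\ge\eta\big(\|\bar p-\theta\|^2-\|p_j-\theta\|^2\big)-\log T,$$
where
$$T=\sum_lw_le^{x_l-\eta\|d_l\|^2/2},\qquad x_l=2\eta\langle d_l,a\rangle.$$

On $\mathcal G$, both $\|a\|$ and $\|d_l\|$ are at most $4\sqrt n$. Hence $|x_l|\le1/4$ and $x_l^2\le\eta\|d_l\|^2/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$ and $\sum_lw_lx_l=0$, we get $T\le1$.

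On $\mathcal G^c$, we have $\|a\|\le2\|Z\|$. Every exponent in $T$ is then at most $2\eta\|a\|^2\le8\eta\|Z\|^2$.

Taking expectations yields
$$\eta\,\mathbb E_N\big[\|\hat\theta-\theta\|^2-\|p_j-\theta\|^2\big]\le\mathbb E_N\Psi(w)-\mathbb E'_{N+1}\Psi(\tilde w)+8\eta e_n.\tag{6}$$
All terms are finite because $w$ is bounded below and the $d_l$ are bounded.

**Summing over horizons.** The program is the same for both input laws, so $\mathbb E'_N\Psi(\tilde w)=\mathbb E_N[\Lambda\Psi(\tilde w)]$. For $N\ge1$, we have $w=\Phi(\tilde w,X)$, and (3) gives
$$\mathbb E_N\Psi(w)-\mathbb E'_N\Psi(\tilde w)\le\mathbb EB_j(X).$$
Sum (6) over $N=0,\dots,km-1$ and discard $-\mathbb E'_{km}\Psi(\tilde w)\le0$. The right side is at most
$$\mathbb E\Psi(\pi(X))+km\,\big(\mathbb EB_j(X)+8\eta e_n\big).$$
Dividing by $\eta km$ proves the lemma. ∎

### Proof of Lemma 4.2

Condition on $N$. The last call is at $U_i$ with $i=N\bmod m\le m-1$. On $\mathcal G$, the ball $B(X,2\sqrt n)$ contains $\theta$, so
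$$\|p_j-\theta\|^2\le\min\{\|f_j(U_i)-\theta\|^2,16n\}.$$
On $\mathcal G^c$, the loss is at most $4\|Z\|^2$.

The Kullback–Leibler divergence of $N(\theta,(1+i\tau)I)$ from $N(\theta,I)$ is at most $n(i\tau)^2/4$. Their total variation distance is thus at most $i\tau\sqrt n/2$. Replacing $U_i$ by $X$ in the bounded loss costs at most $8n^{3/2}i\tau\le(m-1)\sqrt n$. ∎

## C Proof of Theorem 5.1

Let $y_l=\log(1/w_l)$ and $S=\sum_le^{-h(y_l)}$. We bound each summand according to the size of $y=y_l$.

- If $y\le4L$, then $e^{-h(y)}\le e^{-y}e^{4L^2/A}$.
- If $4L<y\le2A$, then $h(y)\ge y/2$. Using $y^2e^{-y/4}\le9$,
$$e^{-h(y)}-e^{-y}\le(y-h(y))e^{-h(y)}\le\frac{y^2}{4A}e^{-y/2}\le\frac9{4AM}.$$
- If $y>2A$, then $e^{-h(y)}=e^{-A}\le e^{-A/2}/M\le1/(AM)$, because $A\ge2L$.

Hence $S\le e^{4L^2/A}+3/A$. Since $L\ge\log2$,
$$\log S\le\frac{4L^2+3}A\le\frac{11L^2}A.$$

Taking $z=(1-\Lambda)_+$ in the definition of $h$ gives $h(y)-\Lambda y\le A(1-\Lambda)^2$. Also, $\log(1/\Phi(w)_j)=h(y_j)+\log S$. So (3) holds with $B_j=A(1-\Lambda)^2+11L^2/A$. By (1),
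$$128n\,\mathbb EB_j\le\frac A8+\frac{1408\,nL^2}A\le27\sqrt n\,L.$$

Lemmas 4.1 and 4.2 now give, for every $j$,
$$R(\theta,\hat\theta)\le R(\theta,f_j)+27\sqrt n\,L+\frac{128nL}{km}+(m-1)\sqrt n+12e_n.$$
By the choice of $m$, each of the two terms containing $m$ is at most $\sqrt{128}\,n^{3/4}\sqrt{L/k}$. Finally, $12e_n\le18$. ∎

## D Proof of Theorem 5.2

If $n\le100$, then $16\log(9n)\ge n$, so every point is muted and $\hat\theta=f_0(X)$. Both claims follow, because $R(\theta,f_0)\le9n$. Assume $n>100$, and write $u,\beta,\pi$ for their values at $X$.

**Proof of (4) when $b\le e^{n/16}$.** Concavity of the logarithm gives
$$\log\frac1{\Phi(w,X)_0}\le(1-\beta)\log\frac1{w_0}+\beta\log\frac1{\pi_0}.$$
Also, $\log(1/\pi_0)\le2e^{-u}$ and $\Phi(w,X)_0\ge\beta\pi_0\ge1/(30\sqrt n)$. So (3) holds with
$$B_0=2e^{-u}+\log(30\sqrt n)\,\mathbf 1\{\Lambda<1-\beta\}.$$

Put $t=8\log b\le n/2$. On $\mathcal G$, we have $b\le9(n+\|X\|^2)$ and hence $u\ge t$. Since $\mathbb P(\mathcal G^c)\le e^{-t}$, it follows that $\mathbb Ee^{-u}\le2e^{-t}$.

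Next, $-\log(1-\tau)\ge\tau$ gives
$$\log\Lambda\ge-\frac{\|Z\|^2-n+1/32}{64n-2}.$$
Thus $\Lambda<1-\beta$ implies
$$\|Z\|^2-n>62n\beta-\tfrac1{32}\ge4\sqrt{nu}.$$
The inequality $\mathbb P(\chi_n^2-n\ge2\sqrt{nt}+2t)\le e^{-t}$ [18], together with $t\le n$, now yields
$$\mathbb P(\Lambda<1-\beta)\le\mathbb P(\mathcal G^c)+e^{-t}\le2e^{-t}.$$

The final baseline prediction is exactly $f_0(X)$. By Lemma 4.1,
$$R(\theta,\hat\theta)-R(\theta,f_0)\le ne^{-t}\big[128\big(8+2\log(30\sqrt n)\big)+16\big]\le n^3b^{-8}\le b^{-3}.$$

**Proof of (4) when $b>e^{n/16}$.** If $X$ is muted, then $\hat\theta=f_0(X)$. Otherwise $9(n+\|X\|^2)<e^{n/16}<b$, which is possible only if $b>9n>900$.

In that case, $b\le2(n+\|X\|^2)+2\|Z\|^2$ forces $\|Z\|^2>b/3>3n$. The loss is then at most $(2\sqrt n+\|Z\|)^2\le5\|Z\|^2$. By (2),
$$R(\theta,\hat\theta)-R(\theta,f_0)\le10n2^{n/2}e^{-b/12}\le2b^7e^{-b/12}\le b^{-3}.$$
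The last two steps use $n<16\log b$, $n<b/9$ and $b>900$.

**Proof of (5).** Fix $j\ge1$. Since $\beta\le1/2$ and $\log(1/\beta)\le\log(15\sqrt n)\le u$,
$$\log\frac1{\Phi(w,X)_j}\le\min\Big\{\log\frac1{w_j}+2\beta,\ \ 2u+\log M\Big\}.$$
Average the two bounds with weights $\min\{\Lambda,1\}$ and $(1-\Lambda)_+$. This shows that (3) holds with
$$B_j=2\beta+(1-\Lambda)_+(2u+\log M).$$

The function $\log^2$ is concave on $[e,\infty)$, so
$$(\mathbb Eu^2)^{1/2}\le8\log(18b)\le16\log b.$$
By (1) and Cauchy–Schwarz, $128n\,\mathbb EB_j\le C\sqrt n\log(Mb)$. The initial term in Lemma 4.1 is at most $Cn\log(Mb)/(km)$.

The proof of Lemma 4.2 still applies, except that muting adds at most
$$16n\,\mathbb P(u=n/2)\le32\,\mathbb Eu\le C\log b.$$
Both $n/(km)$ and $(m-1)\sqrt n$ are at most $n^{3/4}/\sqrt k$. Adding the terms proves (5). ∎

## E Proof of Theorem 5.4

For a prior $\Pi$, let $\Delta(\Pi)$ be the average risk of a given estimator under $\Pi$, minus the Bayes risk. For a positive function $g$, write
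$$I(g)=\int\frac{\|\nabla g\|^2}g,\qquad H(g)=-\int g\log g.$$
Let $\varphi_s$ be the density of $N(0,sI)$. We use two classical identities for a finite measure $\Pi$ with finite second moment.

- *Brown's identity* [7]: $\inf_{\hat\theta}\int R(\theta,\hat\theta)\,d\Pi=n\,\Pi(\mathbb R^n)-I(\Pi*\varphi_1)$.
- *De Bruijn's identity* [23]: $\frac d{ds}H(\Pi*\varphi_s)=\frac12I(\Pi*\varphi_s)$.

**Lemma E.1.** *Let $n\ge10^6$ and $r\ge2\sqrt n$. Let $D$ be an integer with $1\le D\le\lambda\le e^{\sqrt n}$. There are priors $\Pi_1,\dots,\Pi_D$ on $B(0,r)$ and a Gaussian prior $\Pi_0$, with Bayes risk at least $n-8n^2/r^2$, such that every estimator satisfies*
$$\sum_{j=1}^D\Delta(\Pi_j)+\lambda\Delta(\Pi_0)\ge\frac{D\sqrt n\log(1+\lambda)}{1056}.$$

*Proof.* We construct priors that can be told apart at noise variance $1$ but not at variance $1+O(n^{-1/2})$.

**Construction.** Let $\nu=r^2/(4n)\ge1$, $Q=N(0,\nu I)$ and $q_s=Q*\varphi_s$. Let $\tilde Q$ be $Q$ conditioned on $B(0,r)$. By Markov's inequality, $\tilde Q\le\frac43Q$. Define
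$$\imath_s(\theta,x)=\log\frac{\varphi_s(x-\theta)}{q_s(x)},\qquad F(s)=\frac n2\log\Big(1+\frac\nu s\Big).$$

When $\theta\sim Q$ and $x\sim N(\theta,sI)$, the variable $\imath_s-F(s)$ has the law of $\sqrt{\nu/(\nu+s)}\sum_{l\le n}\xi_l\xi'_l$, with independent standard normals $\xi_l,\xi_l'$. For $|z|\le1/2$, we have $\mathbb Ee^{z\xi_l\xi_l'}=(1-z^2)^{-1/2}\le e^{z^2}$. So each tail at distance $y\le n$ has probability at most $e^{-y^2/(4n)}$.

Set
$$y=10\sqrt n+\log\lambda\le11\sqrt n,\qquad s_1=1+48y/n\le2.$$
Under $\tilde Q$, each of these tails has probability at most $\zeta:=e^{-24}$. Since $-F'\ge n/12$ on $[1,2]$, we also have $F(1)-F(s_1)\ge4y$.

Draw $D$ independent codebooks, each with $J=\lceil e^{F(s_1)+2y}\rceil$ independent points from $\tilde Q$. Let $\mu_{j,s}$ be the uniform law on codebook $j$, convolved with $\varphi_s$. Put $S_s=\sum_j\mu_{j,s}+\lambda q_s$ and
$$K(s)=\sum_j\int\mu_{j,s}\log\frac{S_s}{\mu_{j,s}}+\int\lambda q_s\log\frac{S_s}{\lambda q_s}=\sum_jH(\mu_{j,s})+H(\lambda q_s)-H(S_s).$$
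In the next two steps, expectations are over the codebooks. We suppress $s$, and $\mu$ denotes the density of one codebook $\{\theta_l\}$.

**At $s=s_1$.** Let
$$\mu'(x)=\frac1J\sum_l\varphi_s(x-\theta_l)\,\mathbf 1\{\imath_s(\theta_l,x)\le F(s)+y\}\le\mu(x),$$
and let $q'=\mathbb E\mu'$. Then $q'\le\frac43q$ and $\int q'\ge1-\zeta$. Moreover,
$$\operatorname{Var}\mu'(x)\le\frac{e^{F(s)+y}q(x)q'(x)}J\le\frac43e^{-y}q(x)^2.$$
It follows that
$$\mathbb E\int\min\{\mu,q\}\ge\int\min\{q',q\}-\int\mathbb E|\mu'-q'|\ge\tfrac34(1-\zeta)-2e^{-y/2}\ge\tfrac12.$$

The function $v\log(1+w/v)$ is nondecreasing in both arguments. Hence $\mu_j\log(S/\mu_j)\ge\min\{\mu_j,q\}\log(1+\lambda)$, and
$$\mathbb EK(s_1)\ge\tfrac D2\log(1+\lambda).\tag{7}$$

**At $s=1$.** Let $\kappa(v,w)=v\log(1+w/v)+w\log(1+v/w)$. This function is concave, homogeneous of degree one, and nondecreasing in both arguments.

In the $j$th term of $K$, apply Jensen's inequality over the other codebooks, using $\mathbb E\sum_{i\ne j}\mu_i+\lambda q\le3\lambda q$. In the last term, use $\log(1+\sum_jz_j)\le\sum_j\log(1+z_j)$ and the monotonicity noted above. Together these give
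$$\mathbb EK(1)\le D\,\mathbb E\int\kappa(\mu,3\lambda q).$$

Let $E=\bigcup_l\{x:\imath_1(\theta_l,x)>F(1)-y\}$. Then
$$q(E)\le Je^{y-F(1)}\le2e^{-y},\qquad\mathbb E\mu(E^c)\le\zeta.$$
Split the integral over $E$ and $E^c$, and use concavity and homogeneity:
$$\mathbb E\int\kappa(\mu,3\lambda q)\le\kappa(1,6e^{-10})+\kappa(\zeta,3\lambda).$$
Since $\kappa(v,w)\le2\sqrt{vw}$, the first term is below $0.04$. The second is at most $\zeta(1+\log(1+3\lambda/\zeta))\le0.01\log(1+\lambda)$. Therefore
$$\mathbb EK(1)\le\tfrac D4\log(1+\lambda).\tag{8}$$

**Choosing a noise level.** By (7) and (8), some choice of codebooks has $K(s_1)-K(1)\ge\frac D4\log(1+\lambda)$. The mean value theorem and de Bruijn's identity give an $s\in(1,s_1)$ with
$$\sum_jI(\mu_{j,s})+\lambda I(q_s)-I(S_s)=2K'(s)\ge\frac{Dn\log(1+\lambda)}{96y}\ge\frac{D\sqrt n\log(1+\lambda)}{1056}.$$

Let $\Pi_j$ be uniform on codebook $j$ scaled by $s^{-1/2}$, and let $\Pi_0=N(0,(\nu/s)I)$. This scaling restores unit noise and multiplies each Fisher information by $s\ge1$. Applying Brown's identity to each prior and to $\sum_j\Pi_j+\lambda\Pi_0$ gives the stated inequality. The Bayes risk of $\Pi_0$ is $n-ns/(\nu+s)\ge n-8n^2/r^2$. ∎

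**Proof of Theorem 5.4(a).** For $n\ge10^6$, apply Lemma E.1 with $r=2\sqrt n$ and $D=\lambda=\min\{M-1,\lfloor e^{\sqrt n}\rfloor\}$. Take the Bayes rules of $\Pi_0,\dots,\Pi_D$ as candidates, with repetitions if needed. For every estimator, some $j$ has
$$\Delta(\Pi_j)\ge\frac{\sqrt n\log(1+D)}{2112}\ge\frac{\min\{n,\sqrt n\log M\}}{2112}.$$
The regret is at least this large at some $\theta$.

For $n<10^6$, a positive constant lower bound suffices. Take two constant candidates at distance one, and let $\theta$ be uniform on their values. The better candidate has zero risk, while the Bayes risk is a positive constant independent of $n$.

**Proof of Theorem 5.4(b).** Let $n\ge10^6$. Apply Lemma E.1 with $D=1$ and $\lambda=\min\{r,e^{\sqrt n}\}$, and let $f$ be the Bayes rule of $\Pi_1$. A minimax estimator has $\lambda\Delta(\Pi_0)\le8\lambda n^2/r^2\le8$. Since $\lambda\ge n^2$,
$$\Delta(\Pi_1)\ge\frac{\sqrt n\log\lambda}{1056}-8\ge\frac{\min\{n,\sqrt n\log r\}}{2112}.$$
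The prior $\Pi_1$ is supported on $B(0,r)$, which proves the claim. ∎
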